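\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}

\title{\LARGE\bf Lyapunov Model Predictive Control Without Bad Local Minima:\\ Practical Stabilization of Fast-Sampled Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability proofs for nonlinear Model Predictive Control (MPC) usually assume a global minimizer or a suitable warm start. A controller whose terminal cost is learned from an unknown demonstrator may have neither. We show that the terminal cost can be chosen so that neither is needed. Consider any smooth, locally asymptotically controllable, control-affine system, with Euler predictions, a sufficiently small sampling period, and input bounds imposed by a barrier. For every compact set of safely controllable states and every target ball, we construct a smooth terminal cost for which \emph{every} second-order stationary point of the MPC problem keeps the system safe and drives it into the ball. The result allows small solver and model errors, and all prediction times up to a constant independent of the sampling period. Two impossibility theorems mark its limits. No terminal cost gives this guarantee for all first-order stationary points unless Brockett's condition holds. For one scalar system, no terminal cost gives it for all local minimizers once the prediction time is long. For driftless systems with an exact model and horizon one, the positive result holds at any sampling period and with hard input bounds.
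\end{abstract}

\section{Introduction}

A control Lyapunov function used as a terminal cost lets MPC stabilize a nonlinear system with a short horizon \cite{mayne}. Neural Lyapunov MPC, proposed by Mittal et al.\ \cite{mittal}, learns such a function from transitions of an unknown safe controller and then predicts a single step ahead. Its stability theorem concerns the optimal solution of the resulting nonconvex problem. Its implementation runs a local solver from the zero input, and the authors observe that the solver settings affect stability.

The standard way to close this gap is to initialize the solver with a sequence supplied by a known stabilizing controller \cite{scokaert}. That controller is missing when the demonstrator is unknown. Westenbroek et al.\ \cite{westenbroek} prove stability for arbitrary stationary points, but they need a matching condition and stabilizable linearizations along all trajectories. These hypotheses exclude the car studied in \cite{mittal}. Since the terminal cost is being learned anyway, it is natural to ask whether there is one for which it does not matter which local minimum the solver finds.

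Our main contribution is a converse theorem that answers this question for fast-sampled control-affine systems with a barrier on the inputs (Theorem~\ref{thm:main}). Asymptotic controllability alone yields a smooth terminal cost for which all second-order stationary points are safe and practically stabilizing, for short prediction times. The point may be selected adversarially at every step. The guarantee covers any compact part of the largest region that a controller can safely steer to the origin. The system may have drift and nonholonomic constraints, and the state constraints may contain obstacles.

We then show that two of the restrictions are necessary. Second-order stationarity cannot be weakened to first-order stationarity (Theorem~\ref{thm:first}), and the prediction time cannot be arbitrarily long (Theorem~\ref{thm:long}). Both obstructions hold for every terminal cost. The second gives a reason for short horizons that is present even with a perfect model.

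\section{Preliminaries and Assumptions}

\paragraph{Controlled System}
The state $x$ has $n_x$ coordinates, each a real number or an angle modulo $2\pi$. We write $B_r$ for the open ball of radius $r$ about the origin. The constraint sets $\X$ and $\U\subset\R^{n_u}$ are open, bounded and contain the origin. Only $\U$ has to be convex. With $F(x,u)=a(x)+G(x)u$ and sampling period $h$, the model and the plant are
\begin{align}
f_h(x,u)&=x+hF(x,u),\nonumber\\
x(t+1)&=f_h(x(t),u(t))+hw(t),\quad |w(t)|\le\mu. \label{eq:plant}
\end{align}
The term $w$ accounts for a surrogate model and for discretization error. The stage cost is
\[
\ell(x,u)=q(x)+\psi(u),\qquad \psi(u)=\tfrac12|u|^2+b(u).
\]
Here $q\ge0$, and $b\ge0$ is a smooth convex barrier on $\U$ that tends to infinity at $\partial\U$. The barrier may have an arbitrarily small weight. A general positive definite input weight is covered by a linear change of input.

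We assume that $a,G,q$ are smooth and that they and each of their derivatives are bounded. Theorem~\ref{thm:main} only involves trajectories in $\X$, so unbounded data such as $q(x)=x^TQx$ can be cut off outside $\overline\X$.

\paragraph{MPC Problem and Solver}
For a horizon $N$ and a terminal cost $V_f$, the objective is
\begin{equation}\label{eq:mpc}
J(x,\bu)=V_f(\hat x_N)+h\sum_{i=0}^{N-1}\ell(\hat x_i,u_i),\quad \bu\in\U^N,
\end{equation}
where $\hat x_0=x$ and $\hat x_{i+1}=f_h(\hat x_i,u_i)$. We call $\bu$ a \emph{stationary point} if $\nabla_\bu J=0$, and a \emph{$\tau$-second-order point} if
\[
|\nabla_\bu J|\le\tau,\qquad \nabla_\bu^2J\succeq-\tau I .
\]
We omit $\tau$ when it is zero. Every local minimizer is a second-order point. Methods that use negative curvature, such as \cite{nesterov}, are designed to return approximate ones. At each step the solver returns some such point and the plant receives $u_0$. No initial guess or relation between successive solutions is assumed.

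\paragraph{Demonstrations}
A \emph{demonstration} is a solution of $\dot\xi=F(\xi,u)$ that stays in $\X$, with a measurable input in $\overline\U$. Let $\D$ be the set of states from which demonstrations reach every neighborhood of the origin. It contains the safe region of attraction of every controller. Let $V^\star(x)\in[0,\infty]$ be the infimum of $\int_0^\infty\ell\,dt$ over demonstrations from $x$ that converge to the origin. We assume local asymptotic controllability in the following form.

\begin{assumption}\label{ass}
For each $r>0$ there is $\rho>0$ such that, from every state in $B_\rho$, demonstrations contained in $B_r$ reach every neighborhood of the origin.
\end{assumption}

\paragraph{Approach Rationale}
An ordinary control Lyapunov function is not enough. Such functions often have ridges, where one must choose between two routes. Take $\dot x=u$ near a ridge $V(x)=-|x|$, with $\psi(u)=u^2/2$ for $|u|\le2$. If $|x|<h$, both $u=1$ and $u=-1$ are strict local minimizers of $V(x+hu)+h\psi(u)$. A solver can therefore alternate between $x=\pm h/2$ forever, however small $h$ is.

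We build a terminal cost that undoes the whole prediction except for a small fraction $\delta$ of its first step. An input that crosses the ridge can then be stationary only within a distance of order $\delta h$ from it, while the plant moves a distance of order $h$. Smoothing the ridge creates further stationary points. These have negative curvature, so the second-order test rejects them.

\section{Lyapunov MPC with a Local Solver}

Fix a compact set $\K\subset\D$ and a target radius $r>0$. Optionally, fix also a continuous cost budget $\bar J$ with $\bar J>V^\star$ on $\K$. If no budget is given, $\bar J$ stands for a sufficiently large constant in Lemma~\ref{lem:net}.

\subsection{Lyapunov Network}

Let $P$ be a smooth feature map, bounded with bounded derivatives, such that $|P(x)-P(y)|\ge\operatorname{dist}(x,y)$ on $\overline\X$. We take $(2\cos,2\sin)$ for each angle and saturate the other coordinates outside a large interval. We use the radial basis network
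\begin{equation}\label{eq:net}
\begin{aligned}
V(x)&=-\varepsilon\log\sum_{i\in I}e^{-\phi_i(x)/\varepsilon},\\
\phi_i(x)&=g_i+\lambda_i|P(x)-P(\xi_i)|^2 .
\end{aligned}
\end{equation}
The centers $\xi_i$ are finitely many demonstrated states, and the labels $g_i$ are shifted costs-to-go. Define the Hamiltonian
\[
H(x,p)=\min_{u\in\U}\{p^TF(x,u)+\ell(x,u)\}.
\]

\begin{lemma}\label{lem:net}
Under Assumption~\ref{ass}, there are constants $\Lambda,c,l_s>0$ and $\rho\in(0,r/8]$, and finitely many functions $\phi_i$, such that (\ref{eq:net}) has the following properties for all small $\varepsilon>0$.
\begin{enumerate}
\item[(a)] $|\nabla V|\le\Lambda$ and $-(\Lambda/\varepsilon)I\preceq\nabla^2V\preceq\Lambda I$ everywhere.
\item[(b)] If $x\in\X\setminus B_\rho$ and $V(x)\le l_s+1$, then
\[
H(x,\nabla V)+\tfrac\varepsilon2\tr(G^T\nabla^2V\,G)\le-c .
\]
\item[(c)] $V\le\bar J\le l_s$ on $\K$, $V\ge l_s+1$ on $\partial\X$, $V\le-1$ on $B_{2\rho}$, and $V\ge0$ on $\X\setminus B_{r/2}$.
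\end{enumerate}
\end{lemma}

The trace term in (b) matters. Without it, $V$ would be a smooth control Lyapunov function, which many controllable systems do not have \cite{artstein,brockett}. With it, the decrease condition may fail, but only where $V$ is strongly concave in an input direction.

\subsection{Terminal Cost}

For small $s>0$, let $\chi_s(\cdot,v)$ be the inverse of the diffeomorphism $f_s(\cdot,v)$. Define a reversed Bellman step by
\begin{equation}\label{eq:rev}
(\mathcal R_sW)(y)=\max_{v\in\U}\big\{W(\chi_s(y,v))-s\,\ell(\chi_s(y,v),v)\big\}.
\end{equation}
This is a strongly concave maximization in all our uses. For a small constant $\delta>0$, take $\varepsilon=\delta^2h$ in (\ref{eq:net}) and set
\begin{equation}\label{eq:terminal}
V_1=\mathcal R_{(1-\delta)h}V,\quad V_{j+1}=\mathcal R_hV_j,\quad V_f=V_N .
\end{equation}

\begin{theorem}\label{thm:main}{\bf Safety, convergence and cost}
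Let Assumption~\ref{ass} hold, and fix $\K$, $r$ and optionally $\bar J$ as above. There are constants $0<h_0\le T_0$ and $\mu,T_r>0$ such that, whenever
\[
0<h\le h_0,\qquad 1\le N\le T_0/h,
\]
there are a smooth terminal cost $V_f$, a compact set $\X_s$ with $\K\subseteq\X_s\subseteq\X$, and a tolerance $\tau>0$ with the following property. Let (\ref{eq:plant}) start in $\X_s$ and apply, at every step, the first input of an arbitrary $\tau$-second-order point of (\ref{eq:mpc}). Then:
\begin{enumerate}
\item $x(t)\in\X_s$ for all $t$, and all $N$-step predictions from $\X_s$ stay in $\X$.
\item $x(t)\in B_r$ whenever $ht\ge T_r$.
\item If a budget is given, $x(0)\in\K$, and $t^\star$ is the first time in $B_r$, then $h\sum_{t<t^\star}\ell(x(t),u(t))\le\bar J(x(0))$.
\end{enumerate}
\end{theorem}

By item 1, adding hard state constraints or a penalty that vanishes on $\X$ changes nothing. Since $T_0$ is independent of $h$, the number of decision variables may grow like $1/h$. Since $\mu$ is also independent of $h$, the exactly sampled plant is covered for small $h$. If $V^\star$ is finite and continuous on $\K$, the budget can be $V^\star$ plus any positive constant. All proofs are in the Appendix.

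\paragraph{Neural terminal costs}
The property survives approximation. If $\tilde V_f$ is close enough to $V_f$ in $C^2(\overline\X)$, every $\tau/2$-second-order point for $\tilde V_f$ is a $\tau$-second-order point for $V_f$. Networks with one hidden layer of $\tanh$ units are dense in $C^2$ on compact sets \cite{hornik}. So $V_f$ can be taken to be such a network applied to $P(x)$.

\paragraph{Driftless systems}
Without drift, scaling the terminal cost has the same effect as sampling faster.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $a=0$, $w=0$ and $N=1$. Let $h>0$ be arbitrary, and replace the barrier by the hard constraint $u\in\overline\U$. For every compact $\K\subset\D$ and $r>0$ there are a smooth $V_f$ and an integer $T$ with the following properties. All Karush--Kuhn--Tucker (KKT) points of (\ref{eq:mpc}) lie in $\U$. Every closed loop of second-order points that starts in $\K$ stays in $\X$ and lies in $B_r$ for $t\ge T$.
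\end{corollary}

\subsection{Limits of Terminal Cost Design}

Brockett's theorem \cite{brockett} rules out continuous stabilizing feedback for many systems. MPC is usually exempt, because its minimizer may jump. The obstruction returns when every stationary point is accepted, even for convergence to a ball.

\begin{theorem}\label{thm:first}{\bf First-order points}
Let the state space be $\R^{n_x}$, let $w=0$, and take any $h>0$, $N\ge1$ and $C^1$ terminal cost. Suppose there are $0<r<\bar r$ and an integer $T$ such that every closed loop of stationary points starting in $\overline B_{\bar r}$ lies in $B_r$ for all $t\ge T$. Then $F(B_{\bar r}\times\overline\U)$ contains a neighborhood of the origin. The same holds for KKT points when the barrier is replaced by hard input constraints.
\end{theorem}

The next result concerns a system to which Theorem~\ref{thm:main} applies globally. It shows that the range $N\le T_0/h$ has the right order.

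\begin{theorem}\label{thm:long}{\bf Long horizons}
Let $x$ be one angle, $\X$ the whole circle, $F(x,u)=u$, $\U=(-1,1)$, $q(x)=1-\cos x$ and $\psi(0)=0$. There are $h_1,T_1>0$ such that, for $h\le h_1$, $Nh\ge T_1$ and every continuous terminal cost, the following holds. From every state with $|x-\pi|\le1/2$, some closed loop of local minimizers, with $w=0$, stays in $|x-\pi|\le1/2$ forever.
\end{theorem}

\section{Examples}

We apply the results to the two systems of \cite{mittal}. No simulations are involved.

\paragraph{Constrained inverted pendulum}
The linearization at the upright position is controllable, so Assumption~\ref{ass} holds. With a barrier on the torque and fast enough sampling, Theorem~\ref{thm:main} covers every compact set of states from which the pendulum can be safely recovered.

\paragraph{Constrained car kinematics}
Here $F(x,u)=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)$, and $\X\subset\R^3$ is an open box with $|x_3|<\pi$. The input fields and their bracket span $\R^3$, which gives Assumption~\ref{ass}. Turning, driving straight and turning again shows that $\D=\X$. Corollary~\ref{cor} applies with the Euler model, sampling period, input box and one-step horizon of \cite{mittal}. Thus, on any compact subset of $\X$, some terminal cost makes all local minimizers safe and practically stabilizing.

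However, $F$ never equals $(0,e,0)$ with $e\ne0$ while $|x_3|<\pi/2$. By Theorem~\ref{thm:first}, for $r<\bar r<\pi/2$, no terminal cost and no horizon make all KKT points bring $\overline B_{\bar r}$ into $B_r$ in bounded time and keep it there.

\section{Related Work}

The closest work is \cite{westenbroek}, which describes stability of derivative-based nonlinear MPC as largely open. It obtains exponential stability from first-order points under the structural conditions recalled above, and gives counterexamples for particular costs. We obtain practical stability without those conditions, at the price of a designed terminal cost and a second-order test. Our negative results hold for all terminal costs. Suboptimal MPC \cite{scokaert,jadbabaie} requires improvement over a stabilizing candidate. Real-time iterations \cite{diehl} track a regular solution branch from a nearby guess. Krener \cite{krener} detects non-stabilizing local solutions online and leaves the choice of a new guess open. Recent results on model mismatch \cite{moldenhauer} and on stage costs for nonholonomic systems \cite{krendelsberger} address other parts of the design.

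Several ingredients come from elsewhere. Controllability gives discontinuous sampled feedback \cite{clss} and semiconcave control Lyapunov functions \cite{rifford}. Such feedback tolerates state errors that are small relative to the sampling period \cite{sontag}, which is the role of $\delta h$ here. Covering a region by tubes around trajectories is the idea of LQR-trees \cite{tedrake}. Inequality (b) and its preservation under (\ref{eq:net}) reflect the logarithmic transform of stochastic control, used for Lyapunov synthesis in \cite{leong}. Operator (\ref{eq:rev}) is a form of Lasry--Lions regularization \cite{lasry} and of reversing a Hamilton--Jacobi equation \cite{barron}. Navigation functions \cite{koditschek} are an early instance of trading spurious minima for saddles. The proof of Theorem~\ref{thm:first} follows the mod $p$ method of asymptotic fixed point theory \cite{kz}. That of Theorem~\ref{thm:long} uses constrained minimization in the manner of \cite{mather}.

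\section{Conclusions}

For asymptotically controllable control-affine systems with fast sampling, an input barrier and short prediction times, one terminal cost can make all second-order points of MPC safe and practically stabilizing. In general this fails for first-order points and for long prediction times.

Theorem~\ref{thm:main} is an existence result. It does not bound the network size or the tolerance $\tau$, and it does not show that a particular training procedure finds the terminal cost. These questions remain open, as does the extension to hard input bounds and coarse sampling for systems with drift.

\begin{thebibliography}{99}
\bibitem{mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, 2000.
\bibitem{mittal} M. Mittal, M. Gallieri, A. Quaglino, S. S. Mirrazavi Salehian and J. Koutn\'ik, ``Neural Lyapunov model predictive control: Learning safe global controllers from sub-optimal examples,'' arXiv:2002.10451.
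\bibitem{scokaert} P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, 1999.
\bibitem{westenbroek} T. Westenbroek, M. Simchowitz, M. I. Jordan and S. S. Sastry, ``On the stability of nonlinear receding horizon control: A geometric perspective,'' arXiv:2103.15010.
\bibitem{nesterov} Y. Nesterov and B. T. Polyak, ``Cubic regularization of Newton method and its global performance,'' \emph{Math. Program.}, 2006.
\bibitem{artstein} Z. Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, 1983.
\bibitem{brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
\bibitem{hornik} K. Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Networks}, 1991.
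\bibitem{jadbabaie} A. Jadbabaie, J. Yu and J. Hauser, ``Unconstrained receding-horizon control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, 2001.
\bibitem{diehl} M. Diehl, R. Findeisen, F. Allg\"ower, H. G. Bock and J. P. Schl\"oder, ``Nominal stability of real-time iteration scheme for nonlinear model predictive control,'' \emph{IEE Proc. Control Theory Appl.}, 2005.
\bibitem{krener} A. J. Krener, ``Adaptive horizon model predictive control and Al'brekht's method,'' arXiv:1904.00053.
\bibitem{moldenhauer} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c and M. Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality,'' arXiv:2604.08521.
\bibitem{krendelsberger} E. F. P. Krendelsberger et al., ``Model predictive control: Systematic design tailored to nonholonomic systems,'' arXiv:2610.29728.
\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, 1997.
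\bibitem{rifford} L. Rifford, ``Semiconcave control-Lyapunov functions and stabilizing feedbacks,'' \emph{SIAM J. Control Optim.}, 2002.
\bibitem{sontag} E. D. Sontag, ``Clocks and insensitivity to small measurement errors,'' \emph{ESAIM Control Optim. Calc. Var.}, 1999.
\bibitem{tedrake} R. Tedrake, I. R. Manchester, M. Tobenkin and J. W. Roberts, ``LQR-trees: Feedback motion planning via sums-of-squares verification,'' \emph{Int. J. Robot. Res.}, 2010.
\bibitem{leong} Y. P. Leong, M. B. Horowitz and J. W. Burdick, ``Linearly solvable stochastic control Lyapunov functions,'' arXiv:1410.0405.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, 1986.
\bibitem{barron} E. N. Barron, P. Cannarsa, R. Jensen and C. Sinestrari, ``Regularity of Hamilton--Jacobi equations when forward is backward,'' \emph{Indiana Univ. Math. J.}, 1999.
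\bibitem{koditschek} D. E. Koditschek and E. Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Adv. Appl. Math.}, 1990.
\bibitem{kz} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.
\bibitem{mather} J. N. Mather, ``Variational construction of connecting orbits,'' \emph{Ann. Inst. Fourier}, 1993.
\bibitem{kb} A. Kushkuley and Z. Balanov, \emph{Geometric Methods in Degree Theory for Equivariant Maps}, Springer, 1996.
\end{thebibliography}

\onecolumn
\section*{Appendix: Proof of the Theorems}

We first prove Lemma~\ref{lem:net} and two further lemmas, which together give Theorem~\ref{thm:main}. Throughout, let
\[
\kappa(z)=\argmin_{u\in\U}\{z^Tu+\psi(u)\},\qquad z\in\R^{n_u}.
\]
Thus $u=\kappa(z)$ if and only if $z+\nabla\psi(u)=0$. Since $\nabla^2\psi\succeq I$, the map $\kappa$ is smooth and $1$-Lipschitz. Differences of nearby states are taken in local coordinates.

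\subsection*{Proof of Lemma~\ref{lem:net}}

\begin{proof}
\emph{A compact family of demonstrations.}
On a finite time interval we may assume that inputs are piecewise constant with values in $\U$. Indeed, average the input over short intervals and multiply it by a factor slightly below one. The trajectory changes arbitrarily little because $F$ is affine in $u$. The cost increases arbitrarily little because $\psi$ is convex.

By Assumption~\ref{ass}, choose $\rho\le r/8$ such that each $y\in\overline B_{2\rho}$ has an \emph{inner} demonstration, which stays in $B_{r/4}$ and ends in $B_{\rho/2}$. Each $y\in\K$ has an \emph{outer} demonstration, which ends in $B_{\rho/2}$ and costs less than $\bar J(y)$ if a budget is given. The same input has the same properties from nearby initial states. Hence there are finitely many compact sets $\K_j$, each with one input on an interval $[0,T_j]$, such that the inner sets have union $\overline B_{2\rho}$ and the outer sets have union $\K$. If no budget is given, let $\bar J$ be a constant above all these costs. Put $l_s=\max_\K\bar J$.

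Let $\mathcal I$ be the disjoint union of the compact sets $\K_j\times[0,T_j]$. For $i=(y,t)\in\mathcal I$, let $\xi_i$ be the state reached from $y$ at time $t$. Along that demonstration define
\[
g_i=o_j+\int_t^{T_j}(\ell+4c)\,dt',
\]
with $o_j=c$ for outer sets and $o_j=-A$ for inner sets. Choose $c\in(0,1]$ small and then $A$ large. Then outer labels satisfy $g_i\ge c$ and $g_{(y,0)}\le\bar J(y)-c$, and inner labels satisfy $g_{(y,0)}\le-2$.

Let $L$ be a Lipschitz constant of $q$ and of all maps $x\mapsto DP(x)F(x,u)$ with $u\in\U$. Set $\lambda_i=\lambda e^{-(2L+1)t}$, and define $\phi_i$ as in (\ref{eq:net}) for all $i\in\mathcal I$. The centers form a compact subset of $\X$, so there is $d_0\in(0,\rho/2]$ such that no center is closer than $d_0$ to $\partial\X$. Take $\lambda$ so large that $\lambda_i\ge L^2/(4c)$ for all $i$, and
\begin{equation}\label{eq:far}
x\in\overline\X,\quad\operatorname{dist}(x,\xi_i)\ge d_0\quad\Longrightarrow\quad\phi_i(x)\ge l_s+3 .
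\end{equation}
The continuous function $\phi_{\min}=\min_{i\in\mathcal I}\phi_i$ then satisfies
\begin{equation}\label{eq:levels}
\phi_{\min}\le\bar J-c\ \text{ on }\K,\quad
\phi_{\min}\ge l_s+3\ \text{ on }\partial\X,\quad
\phi_{\min}\le-2\ \text{ on }B_{2\rho},\quad
\phi_{\min}\ge c\ \text{ on }\X\setminus B_{r/2}.
\end{equation}

\emph{Minimal pieces decrease.}
Let $x\in\overline\X\setminus B_\rho$ and $\phi_i(x)=\phi_{\min}(x)\le l_s+2$, with $i=(y,t)$. Demonstrations end in $B_{\rho/2}$, so (\ref{eq:far}) gives $t<T_j$. By minimality, the right derivative $\partial_t^+\phi_i(x)$ is nonnegative. Let $u$ be the demonstrated input just after $t$, and let $e=|P(x)-P(\xi_i)|$. Differentiation gives
\[
\partial_t^+\phi_i(x)+\nabla\phi_i(x)^TF(x,u)+\ell(x,u)
\le-4c+Le-(2L+1)\lambda_ie^2+2L\lambda_ie^2\le-3c .
\]
Therefore $H(x,\nabla\phi_i(x))\le-3c$. By compactness there is $\eta\in(0,c)$ such that
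\begin{equation}\label{eq:active}
x\in\overline\X\setminus B_\rho,\quad\phi_{\min}(x)\le l_s+2,\quad\phi_i(x)\le\phi_{\min}(x)+2\eta
\quad\Longrightarrow\quad H(x,\nabla\phi_i(x))\le-2c .
\end{equation}

\emph{Smoothing.}
Choose a finite set $I\subset\mathcal I$ with $\min_{i\in I}\phi_i\le\phi_{\min}+\eta$ on $\overline\X$. If $\varepsilon\log|I|\le c$, then $|V-\phi_{\min}|\le c$ on $\overline\X$, and (c) follows from (\ref{eq:levels}).

Let $\omega_i$ be probability weights proportional to $e^{-\phi_i/\varepsilon}$, and let $\Sigma$ be the covariance of the vectors $\nabla\phi_i$ under these weights. Then
\[
\nabla V=\sum_i\omega_i\nabla\phi_i,\qquad
\nabla^2V=\sum_i\omega_i\nabla^2\phi_i-\Sigma/\varepsilon .
\]
This gives (a) for $\varepsilon\le1$, with $\Lambda$ independent of $\varepsilon$. The function
\[
H(x,p)+\tfrac12|G^Tp|^2=q+p^Ta+\min_u\{\tfrac12|u+G^Tp|^2+b(u)\}
\]
is convex in $p$. Jensen's inequality gives $H(x,\nabla V)\le\sum_i\omega_iH(x,\nabla\phi_i)+\frac12\tr(G^T\Sigma G)$. Hence
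\[
H(x,\nabla V)+\tfrac\varepsilon2\tr(G^T\nabla^2V\,G)\le\sum_i\omega_iH(x,\nabla\phi_i)+O(\varepsilon).
\]
At the states in (b) we have $\phi_{\min}\le l_s+2$. Each index either satisfies (\ref{eq:active}) or has $\omega_i\le e^{-\eta/\varepsilon}$. The right side is thus at most $-2c+O(\varepsilon+e^{-\eta/\varepsilon})$, which proves (b).
\end{proof}

From here on, constants in $O(\cdot)$ depend only on $a,G,q,\psi,\U$ and $\Lambda$. They do not depend on $h$, $N$, $\varepsilon$ or $\delta\in(0,1/2]$.

\subsection*{Reversing a Bellman Step}

\begin{lemma}\label{lem:rev}
There are $s_0,C>0$, depending only on the data and $\Lambda$, with the following property. Let $s\le s_0$, and let $W$ be smooth with $|\nabla W|\le A$ and $\nabla^2W\preceq AI$, where $A\le2\Lambda$. Put $W^+=\mathcal R_sW$ and
\[
p(x,v)=(I+s\,\partial_xF(x,v))^{-T}(\nabla W(x)-s\nabla q(x)).
\]
\begin{enumerate}
\item[(i)] The maximizer $v(y)$ in (\ref{eq:rev}) is unique and smooth. The function $W^+$ is smooth and satisfies the two bounds with $A+Cs$ in place of $A$. With $x=\chi_s(y,v(y))$,
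\begin{equation}\label{eq:env}
\nabla W^+(y)=p(x,v(y)),\qquad v(y)=\kappa\big(G(x)^T\nabla W^+(y)\big).
\end{equation}
\item[(ii)] For every $x$, the function $u\mapsto W^+(f_s(x,u))+s\ell(x,u)$ has exactly one stationary point $K(x)$. The map $K$ is smooth, and the value at $K(x)$ is $W(x)$.
\end{enumerate}
\end{lemma}

No lower bound on $\nabla^2W$ is assumed. This is what allows order $1/h$ repetitions.

\begin{proof}
(i) Let $\Phi(y,v)$ be the expression maximized in (\ref{eq:rev}), and write $\chi=\chi_s$. Differentiating $\chi+sF(\chi,v)=y$ gives
\begin{equation}\label{eq:chi}
\chi_y=(I+s\,\partial_xF)^{-1},\qquad\chi_v=-s\chi_yG(\chi),\qquad
\chi_{yy},\chi_{yv}=O(s),\qquad\chi_{vv}=O(s^2).
\end{equation}
The last estimate uses that $F$ is affine in the input. By the chain rule and $\nabla^2\psi\succeq I$, the second derivative of $\Phi$ in a direction $(d,e)$ satisfies
\[
\Phi''\le A|d|^2+O(s)(|d|^2+|d||e|)+O(s^2)|e|^2-s|e|^2
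\le(A+Cs)|d|^2-\tfrac s2|e|^2
\]
for small $s$. So $\Phi(y,\cdot)$ is strongly concave, and it tends to $-\infty$ at $\partial\U$. It has exactly one stationary point $v(y)$, which is smooth by the implicit function theorem. The second derivative of $W^+$ in direction $d$ equals $\Phi''$ in direction $(d,Dv\,d)$. This proves the Hessian bound. With $x=\chi(y,v)$ we have
\[
\nabla_y\Phi=p(x,v),\qquad\nabla_v\Phi=-s\big[G(x)^Tp(x,v)+\nabla\psi(v)\big].
\]
These give (\ref{eq:env}) and the gradient bound.

(ii) Fix $x$. The map $v\mapsto\kappa(G(x)^Tp(x,v))$ sends $\overline\U$ into $\U$ and has Lipschitz constant $O(s)$. It has a unique fixed point $K(x)$, which is smooth in $x$. At $y=f_s(x,K(x))$ we have $\nabla_v\Phi(y,K(x))=0$, so $v(y)=K(x)$. Hence $W^+(y)+s\ell(x,K(x))=W(x)$, and $K(x)$ is stationary by (\ref{eq:env}).

Conversely, let $u$ be stationary and put $y=f_s(x,u)$. Both $u$ and $v(y)$ are fixed points of $v\mapsto\kappa(G(\chi(y,v))^T\nabla W^+(y))$. This map is a contraction by (\ref{eq:chi}), so $u=v(y)$. Then (\ref{eq:env}) reads $u=\kappa(G(x)^Tp(x,u))$, which means $u=K(x)$.
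\end{proof}

\subsection*{Second-Order Points of the One-Step Problem}

Let $\varepsilon=\delta^2h$ and $\X_s=\{x\in\overline\X:V(x)\le l_s\}$. This compact set contains $\K$. By Lemma~\ref{lem:net}(a) and (c), the open ball of radius $1/\Lambda$ about any point of $\X_s$ lies in $\X$.

\begin{lemma}\label{lem:one}
There are $\delta,\mu,h_0>0$ such that the following holds for $h\le h_0$. If $x\in\X_s\setminus B_{2\rho}$ and $u$ is a second-order point of $J_1(u)=V_1(f_h(x,u))+h\ell(x,u)$, then
\begin{equation}\label{eq:dec}
V(f_h(x,u)+hw)-V(x)+h\ell(x,u)\le-\tfrac34ch\qquad\text{for all }|w|\le\mu .
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu=1-\delta$, $s=\nu h$ and $y=f_h(x,u)$. Let $v$ be the maximizer that defines $V_1(y)$, and put $\zeta=\chi_s(y,v)$ and $p=\nabla V(\zeta)$.

\emph{First-order condition.}
Stationarity and (\ref{eq:env}) give
\[
u=\kappa(G(x)^T\nabla V_1(y)),\qquad v=\kappa(G(\zeta)^T\nabla V_1(y)),\qquad\nabla V_1(y)=p+O(h).
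\]
Also $\zeta-x=hF(x,u)-sF(\zeta,v)=O(h)$. So $u$, $v$ and $\kappa(G(\zeta)^Tp)$ are within $O(h)$ of each other. They are values of $\kappa$ on a fixed bounded set. They therefore lie in a fixed compact convex subset of $\U$, where the derivatives of $\psi$ are bounded. It follows that
\begin{equation}\label{eq:first}
|\zeta-x|=O(\delta h+h^2),\qquad p^TF(x,u)+\ell(x,u)=H(\zeta,p)+O(h).
\end{equation}

\emph{Second-order condition.}
Define
\[
M=\nabla^2\psi(v),\qquad|d|_M^2=d^TMd,\qquad S=h\,G(\zeta)^T\nabla^2V(\zeta)\,G(\zeta).
\]
Then $I\preceq M\preceq O(1)I$ and $S\preceq O(h)I$. We claim that, for fixed $\delta$ and all small $h$,
\begin{equation}\label{eq:curv}
S\succeq-(2/\delta)M .
\end{equation}
Let $Z(u,v)=\chi_s(f_h(x,u),v)$ and
\[
\Psi(u,v)=h\ell(x,u)+V(Z(u,v))-s\ell(Z(u,v),v),
\]
so that $J_1(u)=\max_v\Psi(u,v)$. For any direction $d$, the number $d^T\nabla^2J_1d\ge0$ equals the second derivative of $\Psi$ in direction $(d,e)$, where $e$ is the derivative of the maximizer along $d$. By (\ref{eq:chi}), the first and second derivatives of $Z$ in this direction are
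\[
Z'=hG(\zeta)(d-\nu e)+O(h^2)(|d|+|e|),\qquad Z''=O(h^2)(|d|^2+|e|^2).
\]
We have $\|\nabla^2V\|\le\Lambda/(\delta^2h)$ and $\nabla^2\psi(u)=M+O(h)$. Dividing the second derivative of $\Psi$ by $h$ therefore gives
\begin{equation}\label{eq:second}
0\le(1+\eta)|d|_M^2-(\nu-\eta)|e|_M^2+(d-\nu e)^TS(d-\nu e),\qquad\eta=O(h/\delta^2).
\end{equation}

Suppose $Sd=-\sigma Md$ with $\sigma>0$ and $|d|_M=1$. Write $e=td+e'$ with $d^TMe'=0$, so that also $d^TSe'=0$. The contribution of $e'$ to (\ref{eq:second}) is $\nu^2e'^TSe'-(\nu-\eta)|e'|_M^2$, which is nonpositive for small $h$. Thus
\[
(\nu-\eta)t^2+\sigma(1-\nu t)^2\le1+\eta .
\]
By the Cauchy--Schwarz inequality,
\[
1=\big(\nu t+(1-\nu t)\big)^2\le\Big(\frac{\nu^2}{\nu-\eta}+\frac1\sigma\Big)(1+\eta),
\qquad\text{so}\qquad
\frac1\sigma\ge\frac1{1+\eta}-\frac{\nu^2}{\nu-\eta}.
\]
The last expression tends to $1-\nu=\delta$ as $h\to0$. Hence $\sigma\le2/\delta$ for small $h$, uniformly in $x$ and $u$. This bounds every negative eigenvalue of $S$ relative to $M$ and proves (\ref{eq:curv}).

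\emph{Decrease.}
For small $h$ we have $\zeta\in\X\setminus B_\rho$ and $V(\zeta)\le l_s+1$. Lemma~\ref{lem:net}(b) and (\ref{eq:curv}) give
\[
H(\zeta,p)\le-c-\tfrac12\delta^2\tr S\le-c+\delta\tr M=-c+O(\delta).
\]
Let $x^+=y+hw$, with $\mu\le1$. Expanding $V$ at $\zeta$ and using $\nabla^2V\preceq\Lambda I$ yields
\[
V(x^+)\le V(\zeta)+p^T(x^+-\zeta)+O(h^2)\le V(x)+2\Lambda|\zeta-x|+hp^T(F(x,u)+w)+O(h^2).
\]
By (\ref{eq:first}), the left side of (\ref{eq:dec}) is at most $h[-c+O(\delta+\mu+h)]$. Choose first $\delta$ and $\mu$ small, and then $h_0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $\delta,\mu,h_0$ from Lemma~\ref{lem:one}. Choose $T_0>0$ with $CT_0\le\Lambda$ and $T_0\sup|F|<1/\Lambda$, where the supremum is over all states and inputs in $\U$. Decrease $h_0$ so that $h_0\le\min(s_0,T_0)$ and every plant step is shorter than $\min(1/\Lambda,r/2)$. Predictions from $\X_s$ then stay in $\X$. By induction, $V_j$ in (\ref{eq:terminal}) satisfies the bounds of Lemma~\ref{lem:rev} with $A=\Lambda+Cjh\le2\Lambda$ for all $j\le N$.

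\emph{Reduction to one step.}
Let $J_j$ be (\ref{eq:mpc}) with horizon $j$ and terminal cost $V_j$. Let $(\bu',u_{j-1})$ be a second-order point of $J_j$, with $j\ge2$. Stationarity in the last input and Lemma~\ref{lem:rev}(ii) give $u_{j-1}=K(\hat x_{j-1})$, where $K$ is the map associated with $W=V_{j-1}$. The same lemma gives, for all $\bu'$,
\[
J_{j-1}(x,\bu')=J_j\big(x,\bu',K(\hat x_{j-1}(\bu'))\big).
\]
Composition with a smooth map preserves a zero gradient. At a zero gradient it also preserves a positive semidefinite Hessian. So $\bu'$ is a second-order point of $J_{j-1}$. By induction, the first input of any second-order point of $J_N$ is a second-order point of $J_1$. It therefore satisfies (\ref{eq:dec}) when $x\in\X_s\setminus B_{2\rho}$.

\emph{Positive tolerance.}
Fix $h$ and $N$. Let $E_\tau$ be the set of pairs $(x,\bu)$ with $x\in\X_s\setminus B_{2\rho}$ and $\bu$ a $\tau$-second-order point. On $E_\tau$ each $\nabla\psi(u_i)$ is bounded, which keeps $\bu$ in a compact subset of $\U^N$. So the sets $E_\tau$ are compact and decrease to $E_0$ as $\tau\downarrow0$. The maximum over $|w|\le\mu$ of the left side of (\ref{eq:dec}) is continuous in $(x,u)$. Hence, for some $\tau>0$, every admissible step from $\X_s\setminus B_{2\rho}$ satisfies
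\begin{equation}\label{eq:closed}
V(x(t+1))-V(x(t))+h\ell(x(t),u(t))\le-\tfrac12ch .
\end{equation}

\emph{Closed loop.}
If $x(t)\in B_{2\rho}$, then $V(x(t))\le-1$, and $V(x(t+1))<0$ by the bound on the step length. Together with (\ref{eq:closed}), this shows that $\X_s$ and $\{x\in\X_s:V(x)<0\}$ are invariant. The latter set lies in $B_{r/2}$ and is reached within $2l_s/(ch)+1$ steps. This proves items 1 and 2 with $T_r=2l_s/c+h_0$.

For item 3 we may assume $t^\star\ge1$. Inequality (\ref{eq:closed}) holds for all $t<t^\star$. Also $x(t^\star)\notin B_{r/2}$, so $V(x(t^\star))\ge0$. Summing gives $h\sum_{t<t^\star}\ell\le V(x(0))\le\bar J(x(0))$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}

\begin{proof}
Run the proof of Lemma~\ref{lem:net} with demonstrated inputs in $\U$, with $b=0$, and with the minimum in $H$ taken over $\R^{n_u}$. The proof is unchanged and provides $\Lambda$. Let $r_0=2\Lambda\sup\|G\|$. Choose a large ball $\U'$ with a smooth convex barrier that vanishes on $|u|\le r_0+1$. This does not change $H(x,p)$ for $|p|\le\Lambda$, so the conclusions of Lemma~\ref{lem:net} hold for $\U'$ and its barrier. The proof of Theorem~\ref{thm:main} uses only those conclusions. For every small period $h'$ it gives a one-step terminal cost $V_1$ with $|\nabla V_1|\le2\Lambda$.

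Put $\beta=h'/h$ and $V_f=\beta V_1$. With $u=\beta u'$,
\[
V_f(x+hG(x)u)+\tfrac h2|u|^2=\beta\big[V_1(x+h'G(x)u')+\tfrac{h'}2|u'|^2\big].
\]
A KKT point of the left side over $\overline\U$ is the projection of $-\beta G^T\nabla V_1$ onto $\overline\U$, so $|u|\le\beta r_0$. For small $h'$ it lies in $\U$. Moreover $|u'|\le r_0$, so the auxiliary barrier vanishes near $u'$. Every second-order point thus corresponds to a second-order point of the auxiliary problem with the same successor state. Items 1 and 2 of Theorem~\ref{thm:main} give the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:first}}

We use the mod $p$ property of the Brouwer degree \cite{kz,kb}. Let a cyclic group of prime order $p$ act orthogonally on a Euclidean space. Let a continuous map commute with the action and have no zero on the boundary of an invariant bounded open set. Then its degree on that set is congruent modulo $p$ to the degree of its restriction to the fixed subspace.

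\begin{proof}
Stationarity is equivalent to $\bu=\Gamma(x,\bu)$, where
\[
\Gamma_i(x,\bu)=\kappa\Big(h^{-1}\nabla_{u_i}\Big[V_f(\hat x_N)+h\sum_{j<N}q(\hat x_j)\Big]\Big).
\]
The KKT conditions have the same form, with $\kappa(z)$ the projection of $-z$ onto $\overline\U$. In both cases $\Gamma$ is continuous on $\R^{n_x}\times\R^{Nn_u}$ and takes values in $\overline\U^N$. By Brouwer's theorem it has a fixed point for each $x$, so every finite closed-loop trajectory can be continued.

Take a prime $p\ge T$, an open ball $\Omega\supset\overline\U^N$, and $r'>\bar r+ph\sup|F|$. On $\mathcal O=B_{\bar r}\times B_{r'}^{p-1}\times\Omega^p$, use variables $x_0,\dots,x_{p-1}$ and $\bu^0,\dots,\bu^{p-1}$. For $\theta\in[0,1]$, let $\Xi_\theta$ have the components
\[
x_0-\theta f_h(x_{p-1},u_0^{p-1}),\qquad
x_t-f_h(x_{t-1},u_0^{t-1})\quad(1\le t<p),\qquad
\bu^t-\Gamma(x_t,\bu^t)\quad(0\le t<p).
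\]
A zero in $\overline{\mathcal O}$ is a closed-loop trajectory from $\overline B_{\bar r}$ with $x_0=\theta x(p)$. By hypothesis $x_0\in B_r$. So there are no zeros on $\partial\mathcal O$, and the degree is independent of $\theta$.

At $\theta=0$, multiply $F$ and $\Gamma$ by a factor that decreases from one to zero. Zeros of these maps have $x_0=0$, inputs in $\overline\U^N$ and states in $B_{r'}$, so they avoid $\partial\mathcal O$. The final map is linear and triangular with unit diagonal. Hence $\deg(\Xi_1,\mathcal O)=1$.

A zero of $\Xi_1$ extends to a periodic closed loop, so all of its states lie in $B_r$. By excision, $\Xi_1$ has degree one on $B_{\bar r}^p\times\Omega^p$. It commutes with the cyclic shift of $t$. Its restriction to the fixed subspace is
\[
(x,\bu)\mapsto\big(-hF(x,u_0),\ \bu-\Gamma(x,\bu)\big),\qquad(x,\bu)\in B_{\bar r}\times\Omega .
\]
This map has degree $1$ modulo $p$, and so nonzero degree. It therefore takes the value $(e,0)$ for every small $e$. At such a point $u_0\in\overline\U$ and $F(x,u_0)=-e/h$.
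\end{proof}

\subsection*{Proof of Theorem~\ref{thm:long}}

\begin{proof}
Lift the angle to $\R$, and fix $x$ with $|x-\pi|\le1/2$. We construct a local minimizer with $u_0>0$. Let $\bar\psi=\max_{|u|\le1/2}\psi(u)$. Choose $\eta,h_1\in(0,1/2)$ such that
\begin{equation}\label{eq:cheap}
2(2\eta+h_1)(2+\bar\psi)<1 .
\end{equation}

Consider the path that moves right at speed at most $1/2$ to $2\pi$, waits, and finally moves right at speed at most $1/2$ to a global minimizer of $V_f$. Waiting is free, and the two moves take time at most $8\pi+1$. So for $Nh\ge8\pi+1$ this path exists and has running cost at most $C_0=(8\pi+1)(2+\bar\psi)$.

Let $k$ be the least integer with $kh(1-\cos\eta)>C_0$. Choose $T_1\ge8\pi+1$ so that $Nh\ge T_1$ implies $N>2k$ for all $h\le h_1$. Minimize $J$ subject to
\begin{equation}\label{eq:side}
\hat x_j\ge x\qquad(1\le j\le k).
\end{equation}
The minimum is attained because of the barrier. The comparison path satisfies (\ref{eq:side}) and has the least possible terminal cost. So the minimizer also has running cost at most $C_0$.

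Call a time $j<N$ \emph{settled} if $\hat x_j$ is within distance $\eta$ of $2\pi\mathbb Z$. By the choice of $k$, any $k$ consecutive times below $N$ include a settled one. Let $i<k$ be the first settled time, and let $i'$ be a settled time in $(k,2k]$. Suppose $\hat x_j=x$ for some $1\le j\le k$. Then $j\ne i$, and there are two cases.

\emph{Case $j<i$.}
Delete the first $j$ inputs, and insert $j$ zero inputs on reaching $\hat x_i$. The new path satisfies (\ref{eq:side}) and is unchanged from time $i$ on. Each deleted step was unsettled and cost more than $hq(\hat x_i)$, which is the cost of an inserted step. This contradicts minimality.

\emph{Case $j>i$.}
By (\ref{eq:side}), $\hat x_i$ is within $\eta$ of $2\pi m$ for some integer $m\ge1$. Its distance from $x$ exceeds one, and speeds are below one. So the times $j-\lfloor1/h\rfloor,\dots,j$ all lie strictly between $i$ and $i'$. At these times the state is within $3/2$ of $\pi$, where $q>1$. The segment from $i$ to $i'$ therefore lasts more than one time unit and costs more than one.

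Replace this segment as follows. Move to $2\pi m$, wait, and then move to the translate of $\hat x_{i'}$ that is within $\eta$ of $2\pi m$, using speeds at most $1/2$. Keep all later inputs. By (\ref{eq:cheap}), the two moves take less than one time unit and cost less than one. The new path satisfies (\ref{eq:side}) because $i'>k$. After time $i'$ it differs from the old path by a multiple of $2\pi$, so its remaining cost is unchanged. This again contradicts minimality.

All constraints (\ref{eq:side}) are thus inactive. The minimizer is a local minimizer of $J$ on $\U^N$, and $u_0>0$. The mirrored argument gives a local minimizer with $u_0<0$. Select the first when $x\le\pi$ and the second when $x>\pi$. Steps are shorter than $1/2$, so the closed loop stays in $|x-\pi|\le1/2$.
\end{proof}

\end{document}
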